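\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\bm{A}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vx}{\bm{x}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\la}{\bm{\lambda}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sle}{\leq_{\cS}}
\newcommand{\sge}{\geq_{\cS}}
\newcommand{\Sig}{\mathsf{Sig}}
\newcommand{\NNS}{\mathsf{C_{NNS}}}
\newcommand{\Cd}{\mathsf{C}_d}

\title{Matrix Relative Entropy and\\ Degree-Independent Certificates of Nonnegativity}
\author{Claude}
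\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Sums-of-AM/GM-Exponentials (SAGE) certificate proves that a signomial is nonnegative through a convex program whose size does not involve the exponents. Once two coefficients are negative, such certificates can miss an open set of positive signomials. We show that completeness is compatible with this independence of the exponents. Say that a signomial has margin $\epsilon$ if it stays nonnegative when its negative coefficients are multiplied by $1+\epsilon$. Given $m$ arbitrary exponent vectors in $\R^n$, of which $k$ may carry negative coefficients, we construct one convex program of size $(m+n)\exp(O(k^8/\epsilon^7))$ that certifies every signomial of margin $\epsilon$. The program replaces the scalars in the AM/GM condition by matrices. Its certificates have no denominators, and its size depends on neither the exponents nor the magnitudes of the coefficients. The result extends to sparse polynomials on $\R^n$ and to domains given by geometric programming constraints. We also prove that every signomial of positive margin is a SAGE function plus a sum of squares, with a number of terms bounded in terms of $m$ and $\epsilon$ alone. Neither summand can be omitted, and already in three variables all such certificates need size exponential in a power of $1/\epsilon$.

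\vspace{1em}
\noindent\textbf{Keywords:} fewnomials, operator relative entropy, Positivstellensatz, SAGE, signomials, sparse polynomials, sums of squares
\end{abstract}

\section{Introduction}

Many problems in optimization and control ask for a nonnegative function whose coefficients satisfy given convex constraints. To solve them by conic programming, one needs an explicit convex inner approximation to a cone of nonnegative functions. This article concerns such approximations for signomials $\vx\mapsto\sum_{i=1}^m c_i\exp(\va_i\tp\vx)$, and hence for sparse polynomials.

The SAGE cone of Chandrasekaran and Shah \cite{CS} has an unusual feature. Murray, Chandrasekaran and Wierman \cite{MCW} showed that it has a description of size $O(km)$ when only $k$ coefficients may be negative, whatever the exponents are. For polynomials this gives certificates whose complexity is independent of the degree. They also found conditions on the Newton polytope under which every nonnegative signomial is SAGE, and showed that this can fail for five terms in one variable. The usual remedy is to multiply by an auxiliary function of high enough order. The order required then depends on the particular signomial, and a fixed multiplier singles out a choice of units for the variables $\exp x_j$.

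Fewnomial theory \cite{Kho} suggests asking for more. Can the \emph{whole} nonnegativity cone be approximated, to any relative accuracy, by a convex program whose size depends only on the accuracy and on the number of terms? Two kinds of noncompactness stand in the way. The exponents can cluster at many different scales, and the coefficients can place the region where terms compete anywhere in $\R^n$.

We answer the question affirmatively. Write $f=f^+-f^-$, where $f^+$ and $-f^-$ collect the positive and negative terms. We say that $f$ has \emph{margin} $\epsilon$ if
\[
f^+(\vx)\geq(1+\epsilon)f^-(\vx)\quad\text{for all }\vx\in\R^n .
\]
Every interior point of the nonnegativity cone has a positive margin. Every nonnegative signomial acquires margin $\epsilon$ when its negative coefficients are divided by $1+\epsilon$. So a cone that contains all signomials of margin $\epsilon$ approximates the nonnegativity cone within a factor $1+\epsilon$ in each coefficient.

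\subsection{Our contributions}

Section \ref{sec:background} recalls the scalar and operator relative entropy.

Section \ref{sec:main} defines a family of convex relaxations in which the AM/GM condition is imposed on matrices. Theorem \ref{thm:main}, the main result, says that a member of size $(m+n)\exp(O(k^8/\epsilon^7))$ contains every signomial of margin $\epsilon$. For fixed $k$ and $\epsilon$ this is the same order as the size of a single AM/GM constraint. Theorem \ref{thm:sum} shows that ordinary SAGE functions and squares also suffice, at a size depending only on $m$ and $\epsilon$. Both theorems rest on one inequality in $k$ variables, which is proven in Section \ref{sec:partition}.

Section \ref{sec:cor} gives consequences for constrained signomials, for minimization, and for polynomials on $\R^n$.

Section \ref{sec:limits} shows that neither AM/GM inequalities nor squares can achieve this alone. Theorem \ref{thm:lower} shows that the exponential dependence on a power of $1/\epsilon$ is necessary for certificates of this kind.

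Our constants are not practical and have not been optimized. The point of the results is their uniformity. We also note that to test a \emph{single} signomial up to a margin, one can compare $f^+$ with finitely many monomial minorants of $f^-$. That test is not convex in the coefficients, and it does not express $f$ as a sum of nonnegative functions.

\subsection{Related work}

\subsubsection{Hierarchies for signomials}

Convergent SAGE hierarchies for rational exponents appear in \cite{CS} and, on compact convex sets, in \cite{WJYP}. Dressler and Murray \cite{DM} treat real exponents on compact sets. These results use multipliers or bounds on the variables. To our knowledge they give no bound on the level that is uniform in the exponents and coefficients. Forsg{\aa}rd and de Wolff \cite{FdW} characterize the generic supports on which SAGE itself is exact. In one variable, Averkov and Scheiderer \cite{AS} give exact semidefinite descriptions of sparse nonnegativity cones whose block sizes depend only on the number of terms.

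\subsubsection{Combining squares with AM/GM inequalities}

Sums of polynomial squares and AM/GM certificates are combined in \cite{REPOP,DKS,DW}. Dressler, Kuhlmann and Schick \cite{DKS} show that the sum of the two cones contains all nonnegative forms only in Hilbert's cases. Our squares are allowed fractional exponents.

The closest work on such squares is that of Bodirsky, Kummer and Thom \cite{BKT}. They prove that a sparse nonnegativity cone is a spectrahedral shadow exactly when one substitution $x_j\mapsto x_j^d$ makes all its members sums of squares, and that this fails for $5\times5$ copositive matrices. They also observe that a real linear functional which is nonnegative on all squares with rational exponents is nonnegative on all nonnegative signomials with rational exponents \cite[Proposition 3.6]{BKT}. That is a qualitative density statement, and Example \ref{ex:squares} shows that for squares alone it cannot be made uniform in the exponents. The sensitivity of multiplier hierarchies to a scaling of the variables was shown for copositive matrices in \cite{DDGH}.

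\subsubsection{Sources of the techniques}

Replacing a posynomial by an AM/GM minorant is Duffin's condensation \cite{Duffin}. Products of nonnegative univariate kernels were used by Laurent and Slot \cite{LS} to build certificates on the cube. Our kernels come from the duality argument with Blaschke products that is standard in M\"untz approximation \cite{BE}. Their slow convergence mirrors that of polynomial approximation with weight $e^{-|x|}$ \cite{Lub}. The lower bound is a quantitative form of the leading-form obstruction used by Scheiderer \cite{Sch}.

\subsection{Notation and conventions}

We follow \cite{MCW}. The matrix $\A$ has distinct columns $\va_1,\dots,\va_m\in\R^n$, and their convex hull is the Newton polytope $\mathcal P(\A)$. The signomial with coefficients $\vc$ is $\Sig(\A,\vc)$, and $\NNS(\A)$ is the cone of those $\vc$ for which it is nonnegative on $\R^n$. A \emph{monomial} is a signomial with one term and a positive coefficient, and a \emph{posynomial} is a sum of monomials. The probability simplex is $\Delta$, with its index set as a subscript. Factors with zero weight are omitted from weighted geometric means. The \emph{size} of a program is its number of scalar variables and constraints. Finally,
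\[
E(z)\doteq e^z-1-z\geq0 .
\]

\section{Background Theory on Relative Entropy}\label{sec:background}

\subsection{AGE functions}

A signomial $\sum_i c_i\exp(\va_i\tp\vx)+c_0\exp(\vb\tp\vx)$ with all $c_i\geq0$ for $i\geq 1$ is an \emph{AGE function} if it is nonnegative. By \cite{CS}, this holds exactly when some $\bm\nu\geq\bm0$ satisfies
\begin{equation}\label{eq:age}
\textstyle\sum_i\nu_i(\va_i-\vb)=\bm0\qquad\text{and}\qquad\sum_i\nu_i\ln\big(\nu_i/(ec_i)\big)\leq c_0 .
\end{equation}
The exponents in this statement need not be distinct. A \emph{SAGE function} is a sum of AGE functions. We will use the underlying duality in the following form.

\begin{lemma}\label{lem:minorant}
Let $P_1,\dots,P_r$ and $M$ be monomials with $\sum_iP_i\geq M$ on a nonempty convex set $X$. Then some $\la\in\Delta_r$ satisfies $\prod_i(P_i/\lambda_i)^{\lambda_i}\geq M$ on $X$.
\end{lemma}
\begin{proof}
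The function $\sum_i\lambda_i\ln(P_i/\lambda_i)-\ln M$ is affine in $\vx$, and continuous and concave in $\la\in\Delta_r$. Its maximum over $\la$ is $\ln(\sum_iP_i/M)\geq0$. Apply Sion's minimax theorem.
\end{proof}

\subsection{Operator relative entropy}

Two positive semidefinite matrices $\bm V,\bm C$ of order $s$ can be diagonalized by one congruence. That is, $\bm V=\sum_r\nu_r\bm q_r\bm q_r\tp$ and $\bm C=\sum_rc_r\bm q_r\bm q_r\tp$ for some basis $\{\bm q_r\}$. If $\ker\bm C\subset\ker\bm V$, their \emph{operator relative entropy} is
\begin{equation}\label{eq:ore}
D(\bm V,\bm C)\doteq\textstyle\sum_r\nu_r\ln(\nu_r/c_r)\,\bm q_r\bm q_r\tp .
\end{equation}
This is the matrix perspective of $t\ln t$, so it does not depend on the basis. The set $\{(\bm V,\bm C,\bm T):D(\bm V,\bm C)\preceq\bm T\}$ is a closed convex cone with an explicit self-concordant barrier of parameter $3s$ \cite{FSP,FS}.

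\section{A Complete Family of Relative Entropy Relaxations}\label{sec:main}

\subsection{From scalars to matrices}

Call a symmetric matrix function $\bm F(\vx)=\sum_i\bm C_i\exp(\va_i\tp\vx)+\bm C_0\exp(\vb\tp\vx)$ a \emph{matrix AGE function with center $\vb$} if $\bm C_i\succeq\bm0$ for $i\geq1$, and some $\bm V_i\succeq\bm0$ satisfy
\begin{equation}\label{eq:mage}
\textstyle\sum_i(\va_i-\vb)\otimes\bm V_i=\bm0\qquad\text{and}\qquad\sum_iD(\bm V_i,e\bm C_i)\preceq\bm C_0 .
\end{equation}
For fixed exponents these functions form a convex cone. By \eqref{eq:age}, the cone contains $g\,\bm q\bm q\tp$ for every vector $\bm q$ and every scalar AGE function $g$ with the same exponents and center.

Let $N\subset[m]$ be a set of $k\geq 1$ indices where negative coefficients are allowed. For a positive integer $d$, consider the grid
\[
G_d\doteq\big\{\textstyle\sum_{l\in N}\alpha_l\va_l\;:\;\al\in\Delta_N,\ d\al\in\Z^N\big\},\qquad s\doteq|G_d|\leq(d+1)^{k-1}.
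\]
Let $\bm u(\vx)$ be the vector with entries $\exp(\vb\tp\vx/4)$ for $\vb\in G_d$. Let $\bm w_i(\vx)$ be the vector with entries $\exp(\vb\tp\vx/2)$ for $\vb\in G_d\cup\{\va_i\}$. Define $\Cd(\A,N)$ as the set of $\vc$ for which
\begin{equation}\label{eq:cone}
\Sig(\A,\vc)=\sum_{i=1}^m\bm w_i\tp\bm M_i\bm w_i+\sum_{\vb\in G_d}\bm u\tp\bm F_{\vb}\,\bm u ,
\end{equation}
where $\bm M_i\succeq\bm0$, and $\bm F_{\vb}$ is a matrix AGE function with exponents $\va_1/2,\dots,\va_m/2$ and center $\vb/2$. Comparing coefficients turns \eqref{eq:cone} into linear equations. Hence $\Cd(\A,N)$ is a convex cone with a description of size $O((m+n)s^3)$.

\begin{proposition}\label{prop:sound}
Every function of the form \eqref{eq:cone} is a finite sum of terms $g^2$ and $g^2E(\ell)$, where $g$ is a signomial with at most $s+1$ terms and $\ell$ is affine. In particular $\Cd(\A,N)\subset\NNS(\A)$.
\end{proposition}
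\begin{proof}
Suppose \eqref{eq:mage} holds, and put $z_i=(\va_i-\vb)\tp\vx$. Since $\sum_iz_i\bm V_i=\bm0$,
\[
e^{-\vb\tp\vx}\bm F(\vx)=\sum_i\big[e^{z_i}\bm C_i-z_i\bm V_i+D(\bm V_i,e\bm C_i)\big]+\Big[\bm C_0-\sum_iD(\bm V_i,e\bm C_i)\Big].
\]
The last bracket is a constant positive semidefinite matrix. Expand the $i$th bracket in a basis as in \eqref{eq:ore}. The coefficient of $\bm q_r\bm q_r\tp$ is $\nu_rE(z_i+\ln(c_r/\nu_r))$ if $\nu_r>0$, and $c_re^{z_i}$ otherwise. Apply this to each $\bm F_{\vb}$, and absorb monomial factors into the squares $(\bm q_r\tp\bm u)^2$.
\end{proof}

\subsection{Summary of results}

For an integer $L$, put $d(L)\doteq2L^2\lceil\exp(17L^7)\rceil$.

\begin{theorem}\label{thm:main}
Let $0<\epsilon\leq1$, $L=\lceil100k/\epsilon\rceil$ and $d=d(L)$. If $\Sig(\A,\vc)$ has margin $\epsilon$ and $c_i\geq0$ for all $i\notin N$, then $\vc\in\Cd(\A,N)$. This cone has a description of size $(m+n)\exp(O(k^8/\epsilon^7))$.
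\end{theorem}

The implied constant is absolute, and nothing is assumed about the exponents. The second theorem removes the matrix relative entropy, at the price of exponential dependence on $m$.

\begin{theorem}\label{thm:sum}
For every $\A$ and $0<\epsilon\leq1$ there is an explicit set $B\subset\mathcal P(\A)$ of $\exp(O(m^8/\epsilon^7))$ points with the following property. Every $\Sig(\A,\vc)$ of margin $\epsilon$ is a SAGE function with exponents in $B$ plus a sum of squares of signomials with exponents in $\frac12B$.
\end{theorem}

Both theorems follow from a statement in which $\A$ does not appear. Consider polynomials in $y_1^{1/d},\dots,y_k^{1/d}$, graded so that each $y_l$ has degree one. Let $\cS_\theta$ be the convex cone generated by the homogeneous polynomials of degree $\theta$ that are a monomial times a square. Then $\cS_\theta\cS_{\theta'}\subset\cS_{\theta+\theta'}$. Write $p\sle q$ if $q-p\in\cS_1$, and put $Y\doteq y_1+\dots+y_k$.

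\begin{proposition}\label{prop:key}
Let $L\geq100k$ and $d=d(L)$. There are an index set $\Omega$ with $|\Omega|\leq e^{L^2}$, polynomials $\Psi_\omega\in\cS_{1/2}$, and monomials $\mu_\omega$ of degree $1/2$ in $y_1^{1/d},\dots,y_k^{1/d}$, such that
\begin{equation}\label{eq:key}
\mu_\omega^2\leq(1+7k/L)\,Y\ \text{ on }\R^k_+\qquad\text{and}\qquad\Big(\sum_\omega\Psi_\omega\Big)^2+Y\sle2\sum_\omega\Psi_\omega\mu_\omega .
\end{equation}
\end{proposition}

One should think of the $\Psi_\omega$ as $\sqrt Y$ times an approximate partition of unity. The monomial $\mu_\omega$ is slightly larger than $\sqrt Y$ on the region where $\Psi_\omega$ is concentrated.

\subsection{Proof of the completeness theorem (Theorem \ref{thm:main})}\label{subsec:main}

Let $f=\Sig(\A,\vc)$. If $f$ has no negative terms, then it is a sum of squares of monomials. Otherwise we may shrink $N$ to the set of negative terms, keeping $L$ and $d$. Substitute $y_l=-c_l\exp(\va_l\tp\vx)$ in Proposition \ref{prop:key}, so that $Y=f^-$. Elements of $\cS_1$ become sums of squares with exponents in $\frac12G_d$. Elements of $\cS_{1/2}$ become sums of squares with exponents in $\frac14G_d$.

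Let $P_i$ be the positive terms of $f$. The margin gives $\sum_iP_i\geq\mu_\omega^2$. Take $\la_\omega$ from Lemma \ref{lem:minorant}. By the AM/GM inequality,
\begin{equation}\label{eq:g}
g_\omega\doteq\sum_i\sqrt{\lambda_{\omega i}P_i}-\mu_\omega\ \geq\ \prod_i(P_i/\lambda_{\omega i})^{\lambda_{\omega i}/2}-\mu_\omega\ \geq\ 0 .
\end{equation}
So $g_\omega$ is an AGE function with exponents $\va_i/2$ and center in $\frac12G_d$. Put $\Psi=\sum_\omega\Psi_\omega$ and $h_i=\sum_\omega\sqrt{\lambda_{\omega i}}\,\Psi_\omega$. Expanding the right side verifies the identity
\begin{equation}\label{eq:identity}
\sum_iP_i-Y=\sum_i\big(\sqrt{P_i}-h_i\big)^2+2\sum_\omega\Psi_\omega g_\omega+\Big[\Psi^2-\sum_ih_i^2\Big]+\Big[2\sum_\omega\Psi_\omega\mu_\omega-\Psi^2-Y\Big].
\end{equation}
We check the four parts in turn.

Each $\sqrt{P_i}-h_i$ is a linear combination of the entries of $\bm w_i$. Each $\Psi_\omega$ is a sum of squares $(\bm q\tp\bm u)^2$, so $\Psi_\omega g_\omega$ is a sum of terms $\bm u\tp(g_\omega\bm q\bm q\tp)\bm u$ allowed in \eqref{eq:cone}. The first bracket equals
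\[
\sum_{\omega,\omega'}\Big(1-\sum_i\sqrt{\lambda_{\omega i}\lambda_{\omega'i}}\Big)\Psi_\omega\Psi_{\omega'} .
\]
Its coefficients are nonnegative by Cauchy--Schwarz, so it lies in $\cS_1$. The second bracket lies in $\cS_1$ by \eqref{eq:key}. Therefore $\vc\in\Cd(\A,N)$. The size bound follows from $s\leq(d+1)^{k-1}$. \qed

\medskip
With a single index $\omega$ and $\Psi_\omega=\mu_\omega=\sqrt Y$, identity \eqref{eq:identity} applies to any AGE function, with no margin. By the cancellation-free decomposition of \cite[\S3.1]{MCW}, every $\Cd(\A,N)$ thus contains all SAGE functions whose negative terms lie in $N$.

\subsection{Proof that SAGE functions and squares suffice (Theorem \ref{thm:sum})}

The task is to split the products $\Psi_\omega g_\omega$. We round the weights $\la_\omega$ so that the AM/GM inequality becomes a sum of squares, and we pay for the rounding with one monomial. The first step uses a classical fact.

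\begin{lemma}[Hurwitz \cite{Hur}]\label{lem:hurwitz}
If $\al\in\Delta_k$ and $d\al\in\Z^k$, then $\bm y^{\al}\sle\sum_l\alpha_ly_l\sle Y$.
\end{lemma}
\begin{proof}
If $\alpha_l,\alpha_j>0$ and $\bm v=(\bm e_l-\bm e_j)/d$, then $\bm y^{\al+\bm v}+\bm y^{\al-\bm v}-2\bm y^{\al}$ is a monomial times $(y_l^{1/d}-y_j^{1/d})^2$. A random walk from $\al$ that takes such steps $\pm\bm v$ with equal probability is a martingale. It therefore stops at the vertex $\bm e_l$ with probability $\alpha_l$. Add the second differences, each weighted by half the expected number of times it is used.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sum}]
Let $L=\lceil100m/\epsilon\rceil$, $d=d(L)$, $S=L^4$, $Q=mS$ and $\zeta=e^{-L^3}$. Define
\[
B\doteq\mathcal P(\A)\cap\big\{\A\al\;:\;2dQ\al\in\Z^m,\ \bm1\tp\al=1,\ \|\al\|_1\leq2S+1\big\}.
\]
This set has $\exp(O(mL^7))$ points.

Proceed as in Section \ref{subsec:main}, but let the $P_i$ be the terms of $(1-\epsilon/4)f^+$. Then $\sum_iP_i\geq(1+\epsilon/2)Y\geq(1+\epsilon/7)^2\mu_\omega^2$. Apply Lemma \ref{lem:minorant} to this stronger inequality. Identity \eqref{eq:identity} now writes $f-(\epsilon/4)f^+$ as $2\sum_\omega\Psi_\omega g_\omega$ plus squares with exponents in $\frac12B$.

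Fix $\omega$ and drop it from the notation. For $\lambda_i>0$ put $z_i=\sqrt{P_i/\lambda_i}$, so that $g=\sum_i\lambda_iz_i-\mu$. The ratio $\gamma=\mu/\bm z^{\la}$ is a bounded monomial. Hence it is a constant, and $\gamma\leq1/(1+\epsilon/7)$.

The integers $\lfloor(Q+m)\lambda_i\rfloor$ have sum at least $Q$. So there is a probability vector $\la'$ with $Q\la'$ integral and $S\la'\leq(S+1)\la$. Then $\la''=(S+1)\la-S\la'$ is also a probability vector. With $Z=\bm z^{\la'}/\bm z^{\la}$ we have $\bm z^{\la''}=\bm z^{\la}Z^{-S}$, and
\begin{equation}\label{eq:split}
g+\zeta\bm z^{\la''}=\frac{\sum_i\lambda_i''z_i}{S+1}+\frac S{S+1}\Big(\sum_i\lambda_i'z_i-\bm z^{\la'}\Big)+\bm z^{\la}\Big(\frac{SZ}{S+1}+\zeta Z^{-S}-\gamma\Big).
\end{equation}
The first term is a posynomial. The second is a sum of squares by Lemma \ref{lem:hurwitz}, with $Q$ in place of $d$. The third is nonnegative for $Z>0$. Indeed, if $Z\geq1/(1+\epsilon/20)$ then $SZ/(S+1)\geq\gamma$, and otherwise $\zeta Z^{-S}\geq1$. As a nonnegative Laurent polynomial in one variable, it is a sum of squares of linear combinations of the monomials $(\bm z^{\la}Z^r)^{1/2}$, for integers $-S\leq r\leq1$.

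Let $\A\al$ be the exponent of $\mu^2$. The exponent of $(\bm z^{\la}Z^r)^2$ is $\A(\al+r(\la'-\al))$. It lies on the segment from $\A\la''$ to $\A\la'$, and so in $\mathcal P(\A)$. It follows that $\Psi_\omega$ times \eqref{eq:split} is a sum of squares with exponents in $\frac12B$.

It remains to certify $(\epsilon/4)f^+-2\zeta\sum_\omega\Psi_\omega\bm z_\omega^{\la''_\omega}$. By \eqref{eq:key},
\[
\textstyle\sum_\omega\Psi_\omega^2\sle2\sum_\omega\Psi_\omega\mu_\omega\sle\sum_\omega(\tfrac12\Psi_\omega^2+2\mu_\omega^2),
\]
so $\sum_\omega\Psi_\omega^2\sle4\sum_\omega\mu_\omega^2$. After also using the squares $(\Psi_\omega-\bm z_\omega^{\la''_\omega})^2$, we are left with
\begin{equation}\label{eq:rest}
\textstyle(\epsilon/4)f^+-\zeta\sum_\omega\big(4\mu_\omega^2+\bm z_\omega^{2\la''_\omega}\big).
\end{equation}
Now $\mu_\omega^2\leq f^+$, and $\bm z^{2\la''}\leq\sum_i\lambda_i''P_i/\lambda_i\leq(S+1)f^+$. In both cases the difference of the two ends is an AGE function with exponents in $B$. Since $\zeta|\Omega|(S+5)\leq\epsilon/4$, the function \eqref{eq:rest} is SAGE.
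\end{proof}

\section{Partitions of Unity by Squares}\label{sec:partition}

This section proves Proposition \ref{prop:key}. Fix $L\geq100k$ and $d=d(L)$, and put
\[
\sigma=1/L,\qquad\delta=1/L^2,\qquad R=L^3,\qquad\eta=e^{-L^4},\qquad w(t)=1+t^\delta .
\]
A \emph{univariate polynomial} will mean a polynomial in $t^{1/d}$, with degree measured in $t$. Inequalities between such polynomials are pointwise on $[0,\infty)$.

\subsection{Univariate kernels and their products}

Nonconstant polynomials are unbounded, so they cannot form an exact partition of unity. They can form one up to a small multiple of $w$. The next lemma is proven in the appendix.

\begin{lemma}\label{lem:kernel}
For $0\leq r\leq2L^4$ let $\tau_r=\exp(-R+(r+1)/L)$. Put $I_0=[0,\tau_0]$, and $I_r=[e^{-3/L}\tau_r,\tau_r]$ for $r\geq1$. There are univariate polynomials $\psi_r\geq0$ of degree at most $\delta$ such that $\psi_r\leq\eta w$ outside $I_r$, and such that $\Theta\doteq\sum_r\psi_r$ satisfies
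\[
1-2e^{-L}w\leq\Theta\leq1+\eta w .
\]
\end{lemma}

In particular $\psi_r\leq\Theta\leq2w$. We use these kernels in $k$ charts. In \emph{chart $j$} the coordinates are $t_l=y_l/y_j$, and products run over $l\neq j$. The next lemma turns pointwise inequalities in one variable into sums of squares in $k$ variables.

\begin{lemma}\label{lem:product}
Let $\theta$ and $\rho_l$ be nonnegative multiples of $1/d$ with $\sum_{l\neq j}\rho_l\leq\theta$. Let $p_l,q_l\geq0$ be univariate polynomials of degree at most $\rho_l$, and put $W_l=1+t^{\rho_l}$.
\begin{enumerate}
\item[(a)] The polynomial $y_j^\theta\prod_lp_l(t_l)$ lies in $\cS_\theta$.
\item[(b)] Suppose $\theta=1$ and $0\leq\xi\leq1$. If $p_l\leq q_l+\xi W_l$ and $q_l\leq4W_l$ for all $l$, then
\[
\textstyle y_j\prod_lp_l(t_l)\sle y_j\prod_lq_l(t_l)+16^k\xi\,Y .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
A polynomial that is nonnegative on the half-line is a sum of squares plus $t^{1/d}$ times a sum of squares, with no summand of higher degree. So $y_j^{\rho_l}p_l(t_l)\in\cS_{\rho_l}$, and (a) follows by multiplying.

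By (a), increasing one nonnegative factor pointwise increases the product in the order $\sle$. Replace each $p_l$ by $q_l+\xi W_l$ and expand. Apart from $y_j\prod q_l$, there are fewer than $2^k$ terms, and each is $\sle4^k\xi\,y_j\prod W_l$. Finally, $y_j\prod W_l$ is a sum of at most $2^k$ monomials $\bm y^{\al}$ of degree one. Lemma \ref{lem:hurwitz} bounds each of them by $Y$.
\end{proof}

\subsection{Proof of the key inequality (Proposition \ref{prop:key})}

\paragraph{Construction.}
A \emph{cell} $\omega$ consists of a chart $j$ and an index $r_l\in\{0,\dots,2L^4\}$ for each $l\neq j$. Let $\Omega_j$ be the set of cells in chart $j$, and let $\Omega=\bigcup_j\Omega_j$. Then $|\Omega|=k(2L^4+1)^{k-1}\leq e^{L^2}$. For $\omega\in\Omega_j$ put
\[
\psi_\omega=\prod_{l\neq j}\psi_{r_l}(t_l),\qquad\hat t_j=1,\qquad\hat t_l=\tau_{r_l}\ \ (l\neq j),\qquad T_\omega=\sum_{l=1}^k\hat t_l .
\]
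Round each entry of $\hat{\bm t}/T_\omega$ down to a multiple of $1/L^2$, and add the lost mass to a largest entry. Call the result $\al\in\Delta_k$. A largest entry is at least $1/k$, so $\alpha_l\leq(1+k^2/L^2)\hat t_l/T_\omega$ for all $l$. Also $\alpha_l=0$ whenever $r_l=0$, because $\tau_0<1/L^2$. With $\beta=1+3k/L$, define
\[
\Psi_\omega=(y_j/T_\omega)^{1/2}\psi_\omega,\qquad\mu_\omega=\beta\,(y_jT_\omega)^{1/2}\prod_{l\neq j}(t_l/\hat t_l)^{\alpha_l/2}.
\]
Lemma \ref{lem:product}(a) gives $\Psi_\omega\in\cS_{1/2}$. The first claim in \eqref{eq:key} follows from the AM/GM inequality:
\[
\mu_\omega^2=\beta^2\prod_{l=1}^k(T_\omega y_l/\hat t_l)^{\alpha_l}\leq\beta^2(1+k^2/L^2)Y\leq(1+7k/L)Y .
\]
For the second claim we compare each of its three terms with
\[
U\doteq\sum_jy_j\sum_{\omega\in\Omega_j}\psi_\omega=\sum_jy_j\prod_{l\neq j}\Theta(t_l)\ \in\ \cS_1 .
\]
Put $\xi=8e^R\eta$ and $\vartheta=e^{-L/2}$. Since $L\geq100k$, both $k16^k\xi|\Omega|$ and $2k16^ke^{-L}$ are at most $\vartheta$. We repeatedly use $\hat t_l\geq e^{-R}$, and $t^a\leq1+t^\rho$ for $0\leq a\leq\rho$.

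\paragraph{The term $Y$.}
Apply Lemma \ref{lem:product}(b) to $1\leq\Theta+2e^{-L}w$ in each chart. This gives
\begin{equation}\label{eq:est1}
U\sge(1-\vartheta)Y .
\end{equation}

\paragraph{The cross term.}
Fix $\omega\in\Omega_j$ and $l\neq j$. Take $\rho_l=\alpha_l/2+\delta$ and $q_l=(t/\hat t_l)^{\alpha_l/2}\psi_{r_l}$. We claim that
\[
e^{-3\alpha_l/(2L)}\psi_{r_l}\leq q_l+\xi W_l\qquad\text{and}\qquad q_l\leq4W_l .
\]
On $I_{r_l}$, the factor $(t/\hat t_l)^{\alpha_l/2}$ lies between $e^{-3\alpha_l/(2L)}$ and $1$. Outside $I_{r_l}$, we have $\psi_{r_l}\leq2\eta W_l$ and $q_l\leq2e^R\eta W_l$. This proves the claim. Since $\sum_l\rho_l\leq1$, Lemma \ref{lem:product}(b) applies. Moreover $\Psi_\omega\mu_\omega=\beta y_j\prod_lq_l$. Summing over all cells yields
\begin{equation}\label{eq:est2}
\textstyle\sum_\omega\Psi_\omega\mu_\omega\sge\beta\big(e^{-3/(2L)}U-\vartheta Y\big).
\end{equation}

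\paragraph{The square.}
This term mixes different charts, so we first separate them. Let $\Psi^{(j)}=\sum_{\omega\in\Omega_j}\Psi_\omega$. Then
\begin{equation}\label{eq:lagrange}
\sum_j\big(\Psi^{(j)}\big)^2\sum_{l=1}^k\Big(\frac{y_l}{y_j}\Big)^{1-\sigma}-\Big(\sum_j\Psi^{(j)}\Big)^2=\sum_{j<l}\Big[\Psi^{(j)}\Big(\frac{y_l}{y_j}\Big)^{\frac{1-\sigma}2}-\Psi^{(l)}\Big(\frac{y_j}{y_l}\Big)^{\frac{1-\sigma}2}\Big]^2 .
\end{equation}
Every term of $\Psi^{(j)}$ contains $y_j$ to a power at least $1/2-k\delta\geq(1-\sigma)/2$. So no negative exponents occur, and the right side lies in $\cS_1$. This is the reason for using $1-\sigma$ instead of $1$.

Within chart $j$ we have
\[
\Big(\sum_\omega\psi_\omega\Big)\Big(\sum_\omega\frac{\psi_\omega}{T_\omega}\Big)-\frac{(\Psi^{(j)})^2}{y_j}=\frac12\sum_{\omega,\omega'}\big(T_\omega^{-1/2}-T_{\omega'}^{-1/2}\big)^2\psi_\omega\psi_{\omega'} .
\]
Multiply by $y_jt_l^{1-\sigma}$, where $t_j=1$. Since $1-\sigma+2k\delta\leq1$, the right side then lies in $\cS_1$ by Lemma \ref{lem:product}(a). Together with \eqref{eq:lagrange}, this gives
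\begin{equation}\label{eq:diag}
\Big(\sum_\omega\Psi_\omega\Big)^2\sle\sum_j\sum_{\omega\in\Omega_j}\sum_{l=1}^k\frac{\hat t_l^{\,1-\sigma}}{T_\omega}\cdot\Big[y_j(t_l/\hat t_l)^{1-\sigma}\,\psi_\omega\prod_{i\neq j}\Theta(t_i)\Big].
\end{equation}
For $a\in\{0,1-\sigma\}$ and every $r$ we have
\[
(t/\tau_r)^a\,\Theta\,\psi_r\leq\psi_r+\xi(1+t^{a+2\delta}).
\]
Indeed, the left side is at most $\psi_r+2\eta w^2$ on $I_r$, and at most $2e^R\eta\,t^aw^2$ outside $I_r$. By Lemma \ref{lem:product}(b), the bracket in \eqref{eq:diag} is $\sle y_j\psi_\omega+16^k\xi Y$. Its coefficients satisfy $\sum_l\hat t_l^{\,1-\sigma}/T_\omega\leq k^\sigma\leq1+k/L$, by concavity and $T_\omega\geq1$. Hence
\begin{equation}\label{eq:est3}
\textstyle\big(\sum_\omega\Psi_\omega\big)^2\sle(1+k/L)U+\vartheta Y .
\end{equation}

\paragraph{Conclusion.}
We have $2\beta e^{-3/(2L)}\geq2+2k/L$ and $2\beta+1\leq4$. So \eqref{eq:est2}, \eqref{eq:est3} and \eqref{eq:est1} give
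\[
2\sum_\omega\Psi_\omega\mu_\omega-\Big(\sum_\omega\Psi_\omega\Big)^2\sge(1+k/L)U-4\vartheta Y\sge(1+k/L-6\vartheta)Y\sge Y .
\]
This is the second claim in \eqref{eq:key}. \qed

\section{Corollaries for Signomial Programs and Sparse Polynomials}\label{sec:cor}

Throughout this section $d$ is chosen as in Theorem \ref{thm:main}, and $c_i\geq0$ for $i\notin N$.

\subsection{Geometric programming constraints}

Let $X=\{\vx:p_j(\vx)\leq1\text{ for all }j\}$, where the $p_j$ are posynomials with $m'$ terms in total. Assume some point satisfies all these constraints strictly. The set $X$ may be unbounded. Define $\Cd(\A,N;X)$ by \eqref{eq:cone}, but require only that
\[
\textstyle\bm F_{\vb}+\exp(\vb\tp\vx/2)\sum_j(p_j-1)\bm W_{\vb,j}
\]
be a matrix AGE function with center $\vb/2$, for some $\bm W_{\vb,j}\succeq\bm0$.

\begin{corollary}\label{cor:X}
The cone $\Cd(\A,N;X)$ has a description of size $(m+m'+n)\exp(O(k^8/\epsilon^7))$. Its members are nonnegative on $X$. It contains every $\vc$ for which $f^+\geq(1+\epsilon)f^-$ on $X$.
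\end{corollary}
\begin{proof}
Each $\bm F_{\vb}$ is positive semidefinite on $X$, which gives nonnegativity. For the last claim, apply Lemma \ref{lem:minorant} on $X$ in Section \ref{subsec:main}, so that \eqref{eq:g} holds on $X$. The function $g_\omega/\mu_\omega$ is convex. By Lagrange duality there are $\kappa_j\geq0$ such that $g_\omega+\mu_\omega\sum_j\kappa_j(p_j-1)\geq0$ on $\R^n$. This is an AGE function, and the rest of the proof is unchanged.
\end{proof}

For minimization, suppose that $\va_1=\bm0$, $c_1=0$ and $1\in N$. Put $f_d\doteq\sup\{\gamma:\vc-\gamma\bm e_1\in\Cd(\A,N;X)\}$ and $f^\star_\epsilon\doteq\inf_X(f-\epsilon f^-)$.

\begin{corollary}
We have $\min\{f^\star_\epsilon,\ f^\star_\epsilon/(1+\epsilon)\}\leq f_d\leq\inf_Xf$.
\end{corollary}
\begin{proof}
Let $\gamma$ be the left side, and suppose it is finite. Then $f-\gamma\geq\epsilon(f^-+\max\{\gamma,0\})$ on $X$. Apply Corollary \ref{cor:X} to $f-\gamma$.
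\end{proof}

The value $f^\star_\epsilon$ is concave in $\epsilon$. So if it is finite for some $\epsilon>0$, the error of the bound $f_d$ is $O(\epsilon)$ as $\epsilon\to0$.

\subsection{Global nonnegativity of polynomials}

The polynomial SAGE certificates of \cite[\S5]{MCW} lose generality twice. They give every non-even term a negative sign, and they then require a SAGE decomposition. We can reduce the total loss to a margin and still have no dependence on the degree.

Let $p(\vx)=\sum_ic_i\vx^{\va_i}$ be a polynomial, and let $N$ contain every $i$ for which $\va_i$ is not even. Let $\Sigma$ be the set of sign vectors $(\bm v^{\va_i})_{i\in[m]}$ with $\bm v\in\{\pm1\}^n$. These vectors equal $1$ outside $N$, so $|\Sigma|\leq2^k$. Write $\circ$ for the entrywise product.

\begin{corollary}
The condition that $\bm s\circ\vc\in\Cd(\A,N)$ for all $\bm s\in\Sigma$ is a convex constraint of size $(m+n)\exp(O(k^8/\epsilon^7))$. It implies that $p\geq0$ on $\R^n$. It holds whenever $p(\vx)\geq\epsilon\sum_{i\in N}|c_i\vx^{\va_i}|$ on $\R^n$.
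\end{corollary}
\begin{proof}
In logarithmic coordinates, the restrictions of $p$ to the open orthants are the signomials $\Sig(\A,\bm s\circ\vc)$. Apply Proposition \ref{prop:sound} and Theorem \ref{thm:main} to each.
\end{proof}

\section{Limits of Degree-Independent Certificates}\label{sec:limits}

\subsection{Neither ingredient suffices alone}

\begin{example}[AM/GM inequalities alone]
The signomial $1-4e^x+7e^{2x}-4e^{3x}+e^{4x}$ from \cite[\S6.1]{MCW} equals $(e^x-1)^4+e^{2x}$, and it has a positive margin. Consider the linear functional $e^{ax}\mapsto2^{|a-2|}$. Since $2^{|a-2|}$ is log-convex in $a$, Lemma \ref{lem:minorant} and the AM/GM inequality show that the functional is nonnegative on every AGE function. Its value on our signomial is $-1$. So the squares in Theorem \ref{thm:sum} cannot be dropped, however large $B$ is.
\end{example}

\begin{example}[Squares alone]\label{ex:squares}
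For $0<a\leq1/3$, the trinomial $f=3-2e^{ax}+e^x$ has margin $1/2$, because $3e^{ax}\leq3(1-a)+3ae^x$. Suppose $f=\sum_rg_r^2$ for signomials $g_r$. The lowest exponent cannot cancel, so all exponents of the $g_r$ are nonnegative.

Let $a/2\leq\lambda<1/2$, and suppose that no $g_r$ has an exponent in $(\lambda,2\lambda]$. Delete all terms of the $g_r$ with exponents above $\lambda$. The resulting sum of squares is the part of $f$ with exponents at most $2\lambda$. That part is $3-2e^{ax}$, which takes negative values, a contradiction. Hence the $g_r$ use at least $\log_2(1/a)$ exponents in total. So the SAGE summand in Theorem \ref{thm:sum} is needed for a bound independent of the exponents.
\end{example}

\subsection{The dependence on the margin is exponential}

Let $M(\bm v)=v_1^4v_2^2+v_1^2v_2^4+v_3^6-3v_1^2v_2^2v_3^2$ be the Motzkin form. It is nonnegative and is not a sum of squares of polynomials. Write
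\[
f_0(\vx)=M(e^{x_1}-1,e^{x_2}-1,e^{x_3}-1)=\Sig(\A,\vc),\qquad f_\epsilon=f_0+\epsilon\,\Sig(\A,\bm1).
\]
Then $f_\epsilon$ has margin $\epsilon/\|\vc\|_\infty$, and its exponents do not depend on $\epsilon$.

\begin{theorem}\label{thm:lower}
For every $\varrho\geq6$ there is $\gamma>0$ with the following property. Let $0<\epsilon\leq1$, and suppose $f_\epsilon$ is a finite sum of terms $g^2$ and $g^2E(\ell)$. Suppose that each $g$ is a signomial with at most $s$ terms and exponents of norm at most $\varrho$, and that each $\ell$ is affine with $\|\nabla\ell\|\leq\varrho$. Then
\[
2s\geq\exp\big(\gamma\,\epsilon^{-1/35}\big).
\]
\end{theorem}

The number of summands is unrestricted, and each may use its own real exponents. By the proof of Proposition \ref{prop:sound}, the theorem covers the certificates of Theorems \ref{thm:main} and \ref{thm:sum} for any choice of grid in the Newton polytope. For this support, the least possible size of such certificates is therefore $\exp(\epsilon^{-\Theta(1)})$. The theorem also shows that $f_0$ has no such certificate, so the assumption of a margin cannot be removed.

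The proof uses a Bernstein inequality, which is established in the appendix.

\begin{lemma}\label{lem:bernstein}
Let $H(t)=\sum_ip_i(t)e^{\lambda_it}$, with polynomials $p_i$ and exponents $\lambda_i\in[-1,1]$. Suppose $\sum_i(1+\deg p_i)\leq p$, where $p\geq2$. Then for an absolute constant $C$,
\[
|H^{(j)}(0)|\leq C(\ln p)^5\int_\R|H(t)|e^{-2|t|}\,dt\qquad(0\leq j\leq4).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Constants $C$ may depend on $\varrho$. Write $E(z)=z^2\varpi(z)^2$, where $\varpi>0$ and $\varpi(z)^2=\int_0^1(1-u)e^{uz}du$. The derivatives of $\ln\varpi^2$ are cumulants of distributions on $[0,1]$. So the first four are bounded on $\R$, and the first lies in $[0,1]$. We have $f_\epsilon=\sum_rq_r^2$, where each $q_r$ has the form $g$ or $g\,\ell\,\varpi(\ell)$.

Restrict to a line $\vx_0+t\bm v$ with $\|\vx_0\|\leq1$ and $\|\bm v\|=1/\varrho$. There $q_r=H_r\pi_r$, where $\pi_r(t)$ is $1$ or $\varpi(\ell(\vx_0+t\bm v))/\varpi(\ell(\vx_0))$. The function $H_r$ satisfies Lemma \ref{lem:bernstein} with $p=2s$. The first four derivatives of $\pi_r$ at $0$ are bounded, and $\pi_r(t)\geq e^{-|t|/2}$. The Leibniz rule and Cauchy--Schwarz give
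\[
|q_r^{(4)}(0)|^2\leq C(\ln2s)^{10}\Big(\int|q_r|e^{-3|t|/2}dt\Big)^2\leq C(\ln2s)^{10}\int q_r^2\,e^{-2|t|}dt .
\]
On the line, $\sum_rq_r^2=f_\epsilon\leq Ce^{|t|}$. So the fourth directional derivatives of the vector $\bm q=(q_r)_r$ have norm at most $C(\ln2s)^5$ on the unit ball. Its cubic Taylor polynomial $\bm T$ at the origin therefore satisfies $\|\bm q(\vx)-\bm T(\vx)\|\leq C(\ln2s)^5\|\vx\|^4$ there.

Put $\rho=\epsilon^{1/7}$. Uniformly for $\|\vx\|\leq1$,
\[
\rho^{-6}\|\bm q(\rho\vx)\|^2=M(\vx)+O(\rho)\qquad\text{and}\qquad\rho^{-3}\|\bm q(\rho\vx)-\bm T(\rho\vx)\|\leq C\rho(\ln2s)^5 .
\]
Suppose $\rho(\ln2s)^5$ tended to zero along a sequence of representations. Then the polynomials $\rho^{-6}\|\bm T(\rho\vx)\|^2$ would converge to $M$. They are sums of squares of cubics, and such sums form a closed cone. This contradiction shows that $\rho(\ln2s)^5$ is bounded away from zero.
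\end{proof}

\subsection{The dependence on the number of negative terms}

Unless $\mathrm P=\mathrm{NP}$, no relaxation with a polynomial-time membership test can have the guarantee of Theorem \ref{thm:main} for all $n$ and $k$. To see this, take a graph with adjacency matrix $\bm J$ and stability number $a$. By \cite{MS}, the form $\theta\,\bm y\tp(\bm I+\bm J)\bm y-(\bm1\tp\bm y)^2$ takes negative values on the positive orthant if $\theta<a$, and has margin $1$ there if $\theta\geq2a$. Distinguishing these cases is NP-hard \cite{Zuc}.

This argument needs unbounded dimension. We leave open whether, for fixed $n$ and $\epsilon$, there is a relaxation with the same guarantee whose size is polynomial in $m$ for all sign patterns.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:kernel}}

Let $\Phi$ be the standard normal distribution function. Put $h=1/(2L^3)$ and $x_r=-R+r/L$, and define the smooth steps $\chi_r(t)=\Phi((x_r-\ln t)/h)$. If $|\ln t-x_r|\geq1/L$, then $\chi_r(t)$ is within $e^{-2L^4}=\eta^2$ of the indicator of $\ln t\leq x_r$.

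We claim that there is a univariate polynomial $\tilde\chi_r$ of degree at most $\delta$ with
\begin{equation}\label{eq:approx}
|\tilde\chi_r-\chi_r|\leq\eta^2w .
\end{equation}
Put $J=\delta d\geq e^{17L^7}$. The functions $\chi_r/w$ and $t^{i/d}/w$, for $0\leq i\leq J$, are continuous on $[0,\infty]$. Let $\nu$ be a signed measure on $[0,\infty]$, of total variation at most one, that annihilates every $t^{i/d}/w$. By the Hahn--Banach theorem it suffices to show that $|\int\chi_r/w\,d\nu|\leq\eta^2$. Since $\nu$ annihilates $1/w$, we may replace $\chi_r$ by $1-\chi_r$. The function $(1-\chi_r)/w$ vanishes at $0$ and $\infty$.

The transform $F(z)=\int_{(0,\infty)}t^z/w\,d\nu$ is holomorphic and bounded by one on the strip $0<\operatorname{Re}z<\delta$. It vanishes at $z=i/d$ for $0<i<J$. Map the strip to the upper half-plane by $z\mapsto e^{\mathrm i\pi z/\delta}$, and bound $F$ by the Blaschke product of these zeros. For real $v$ this gives
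\[
|F(\delta/2+\mathrm iv)|^2\leq\prod_{i=1}^{J-1}\frac{\cosh(\pi v/\delta)-\sin(\pi i/J)}{\cosh(\pi v/\delta)+\sin(\pi i/J)}\leq\exp\Big(-\frac J2e^{-\pi|v|/\delta}\Big),
\]
where we used $\sum_i\sin(\pi i/J)\geq J/2$. Since $5\pi<16$, we get $|F(\delta/2+\mathrm iv)|\leq e^{-3L^4}$ for $|v|\leq5L^5$.

With $z=\delta/2+\mathrm iv$, Laplace inversion gives
\[
1-\chi_r(t)=\frac1{2\pi}\int_\R t^z\,e^{-zx_r+h^2z^2/2}\,\frac{dv}z .
\]
We have $|x_r|\leq R$, $\delta R=L$ and $|z|\geq\delta/2$. By Fubini's theorem,
\[
\Big|\int\frac{1-\chi_r}w\,d\nu\Big|\leq L^2e^{L/2}\int_\R|F(\delta/2+\mathrm iv)|\,e^{-h^2v^2/2}dv\leq L^2e^{L/2}(10L^5+2L)e^{-3L^4}\leq\eta^2 .
\]
The term $2L$ accounts for the Gaussian tail $|v|>5L^5$. This proves \eqref{eq:approx}.

Put $\chi_{-1}=\tilde\chi_{-1}=0$ and $\psi_r=\tilde\chi_r-\tilde\chi_{r-1}+2\eta^2w$. Then
\[
0\leq\chi_r-\chi_{r-1}\leq\psi_r\leq\chi_r-\chi_{r-1}+4\eta^2w .
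\]
Outside $I_r$ we have $\chi_r-\chi_{r-1}\leq\eta^2$, so $\psi_r\leq\eta w$ there. Summing over $r$ gives $\chi_{2L^4}\leq\Theta\leq1+\eta w$. Finally, $1-\chi_{2L^4}\leq\eta^2$ when $\ln t\leq R-1/L$, and $2e^{-L}w\geq1$ otherwise. This gives the lower bound on $\Theta$. \qed

\subsection{Proof of Lemma \ref{lem:bernstein}}

Let $K=\int|H|e^{-2|t|}dt$. The Laplace transform of $H$ extends to a rational function $F$ that vanishes at infinity. It has at most $p$ poles counted with multiplicity, all in $[-1,1]$. It equals $\int_0^\infty He^{-zt}dt$ for $\operatorname{Re}z>1$, and $-\int_{-\infty}^0He^{-zt}dt$ for $\operatorname{Re}z<-1$. Hence $|F|\leq K$ on the lines $\operatorname{Re}z=\pm2$.

Put $\phi(z)=e^{\mathrm i\pi(z+2)/4}$. Let $\mathcal B$ be the product, over the poles $\lambda$ with multiplicity, of the factors
\[
\frac{\phi(z)-\phi(\lambda)}{\phi(z)-\overline{\phi(\lambda)}} .
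\]
Then $F\mathcal B$ is holomorphic and bounded on the strip $|\operatorname{Re}z|\leq2$, and $|\mathcal B|=1$ on its boundary. So $|F\mathcal B|\leq K$ throughout the strip.

Let $V=(4/\pi)\ln(4p)$. If $|\operatorname{Im}z|=V$, then $|\phi(z)|$ is $4p$ or $1/(4p)$. Each factor then has modulus at least $1-1/(2p)$, so $|\mathcal B|\geq1/2$. Therefore $|F|\leq2K$ on the boundary of the rectangle $[-2,2]\times[-V,V]$. Integrating around this rectangle gives
\[
|H^{(j)}(0)|=\Big|\frac1{2\pi\mathrm i}\oint z^jF(z)\,dz\Big|\leq CV^{j+1}K ,
\]
which proves the lemma. \qed

\end{document}
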